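# GENERALIZED SEMI-INFINITE OPTIMIZATION: ON INDEX CUBES WITHOUT FALSE KUHN–TUCKER POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite problems with a constraint

$$g(x,y)\ge 0\quad (y\in Y(x)),$$

where $Y(x)\subset\mathbb R^q$ is given by $r$ equations and $s$ inequalities of class $C^\infty$. For $x$ in an open convex set, the sets $Y(x)$ are assumed to be uniformly bounded and to satisfy LICQ. Such a problem becomes an ordinary one when $y$ is replaced by variables from fixed cubes. In general, this creates Kuhn–Tucker points on the lower stage which the original problem does not have. We prove that these can be avoided, for all $g$ at once, if and only if every component of $Y(x)$ is contractible. In that case one cube of dimension $\max\{q-r+2,7\}+\min\{q-r,s\}$ per component suffices, and no false local minimizers arise either. We also determine which other fixed index sets can be used once cube variables are added. The answer is given by simple homotopy theory.

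## 1. Introduction, a model with one cube per component

A generalized semi-infinite optimization problem has the form

$$
\mathcal P_{\mathcal{SI}}(f,h,g,u,v)\qquad
\begin{cases}
\text{Minimize } f(x)\text{ on } M_{\mathcal{SI}}[h,g],\text{ where}\\[2pt]
M_{\mathcal{SI}}[h,g]:=\{x\in\mathbb R^n\mid h(x)=0,\ g(x,y)\ge0\ (y\in Y(x))\},\\[2pt]
Y(x):=\{y\in\mathbb R^q\mid u_k(x,y)=0\ (k\in K),\ v_\ell(x,y)\ge0\ (\ell\in L)\},
\end{cases}
$$

with $K=\{1,\dots,r\}$ and $L=\{1,\dots,s\}$. Its *lower stage* is the minimization of $g(x,\cdot)$ on $Y(x)$.

Under the linear independence constraint qualification (LICQ), Weber [19, Theorem 1.2] covers $Y(x)$ by charts and obtains an ordinary semi-infinite problem whose index sets are fixed cubes. For related transformations and their numerical use, see [14, 15, 16]. Weber points out a disadvantage of his model: the cubes have faces which correspond to none of the inequalities $v_\ell\ge0$. His Assumption F requires the active indices to avoid these faces.

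The disadvantage is felt when the lower stage is solved by a local method. Such a method may stop at a Kuhn–Tucker (KT) point on the cube whose image is not a KT point on $Y(x)$. We call this a *false* KT point. This paper asks:

*For which index sets can the cubes and the substitutions be chosen so that false KT points never occur, whatever $g$ is?*

We allow cubes of any dimension and substitutions which are not injective. We work under the following assumptions, where $\mathcal U\subseteq\mathbb R^n$ is open and convex and $\hat x\in\mathcal U$ satisfies $Y(\hat x)\neq\emptyset$.

**Assumption A (Boundedness).** *The set $\bigcup_{x\in\mathcal U}Y(x)$ is bounded.*

**Assumption B (Smoothness, LICQ).** *The functions $u,v$ are smooth, i.e. of class $C^\infty$. For $x\in\mathcal U$ and $y\in Y(x)$, the vectors $D_yu_k(x,y)$ $(k\in K)$ together with the vectors $D_yv_\ell(x,y)$ of the active inequalities are linearly independent.*

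The answer is that *every component of $Y(\hat x)$ must be contractible, and that this is enough* (Theorem 1.6, Corollary 2.3). No condition on the faces of $Y(\hat x)$ is needed, and the dimension of the cubes is bounded in terms of $q-r$ alone. Section 2 also treats periodic index variables and arbitrary compact connected LICQ sets in place of cubes.

The closest earlier work is that of Levin, Kileel and Boumal [8]. For a given parametrization by a manifold without boundary, they show that stationary points are preserved exactly when the differential maps onto the tangent cone, and local minimizers exactly when the map is open. Lemma 1.2(a) below is the version of their criteria with corners. In their setting the first property fails wherever the tangent cone is not a linear space. We show that the faces of a cube remove this obstacle, and we settle the question of existence. Related existence theorems in topology concern weaker properties: continuous open maps (Walsh [18]) and maps onto surfaces without definite folds (Saeki [13], Gay and Kirby [6]). There the obstruction lies in the fundamental group only.

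### Regular sets and faithful maps

We write $Q^N:=[0,1]^N$, and $T^b$ denotes the $b$-dimensional torus.

**Definition 1.1.** A *regular set* is a nonempty compact set

$$S=\{y\in X\mid v_\ell(y)\ge0\ (\ell\in L)\},$$

where $X$ is a smooth manifold without boundary, the finitely many functions $v_\ell$ are smooth, and the differentials of the active ones are linearly independent at each point of $S$. We put $\dim S:=\dim X$. Let $S^\circ$ be the set of points without active constraints, let $\partial S:=S\setminus S^\circ$, and let

$$C_yS:=\{\eta\in T_yX\mid Dv_\ell(y)\eta\ge0\text{ for all active }\ell\}.$$

A vector in the interior of this cone is called *strictly inward*.

A $C^1$-map $\Phi:Z\to S$ between regular sets is *KT-faithful* if

$$D\Phi(z)\,C_zZ=C_{\Phi(z)}S\qquad(z\in Z).\tag{1.1}$$

It is *faithful* if, in addition, it is smooth and open.

Cubes, compact manifolds with boundary and the components of $Y(x)$ are regular sets. Diffeomorphisms are faithful, and both properties pass to compositions and products. The sets $Y(x)$ are *stably parallelizable*, i.e. their tangent bundles become trivial after adding a trivial bundle, because their equations have independent gradients.

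**Lemma 1.2.** *Let $\Phi:Z\to S$ be a $C^1$-map between regular sets.*

*(a) If $\Phi$ is KT-faithful and $\gamma\in C^1$, then $z$ is a KT point of $\gamma\circ\Phi$ if and only if $\Phi(z)$ is a KT point of $\gamma$. If $\Phi$ is open, the same holds for local minimizers. If $S\subset\mathbb R^q$ and $\Phi$ is not KT-faithful, then some linear $\gamma$ has a false KT point.*

*(b) If (1.1) holds at $z$ and $\Phi(z)\in S^\circ$, then $\ker D\Phi(z)$ contains a strictly inward vector, and $\Phi$ is open at $z$.*

**Proof.** (a) A point $y$ is a KT point if and only if $D\gamma(y)\ge0$ on $C_yS$. This gives the first claim, and the second follows from continuity and openness. The inclusion "$\subseteq$" in (1.1) always holds, and both sides are polyhedral cones. If the inclusion is strict, a separating linear form gives the third claim.

(b) A linear surjection maps the interior of a convex cone onto the interior of its image. Hence $0$ has a strictly inward preimage. By the implicit function theorem, the fibre through $z$ contains a curve leading from $z$ into $Z^\circ$. At the points of this curve near $z$, the map $\Phi$ is a submersion. $\square$

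We use the following two classical theorems.

**(T1)** (Ehresmann [5].) Let a proper smooth map be defined on a manifold with boundary. If the map and its restriction to the boundary are submersions, then it is a smooth fibre bundle. The same holds over a cube, where the bundle is trivial.

**(T2)** (Smale; see [10, §9].) A compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a closed ball.

Our substitution is a composition of three maps. The first removes the corners of the cube. The second passes from a ball to a contractible manifold with smooth boundary. The third creates the corners of $Y(x)$.

### Removing corners

For a regular set $S$ put $P_S:=\prod_{\ell\in L}v_\ell$ and $S_\varepsilon:=\{y\in S\mid P_S(y)\ge\varepsilon\}$. As in [7], a partition of unity yields a smooth vector field $e$ which is strictly inward on $S$. For the derivative along $e$ we have

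$$\frac{eP_S}{P_S}=\sum_{\ell\in L}\frac{ev_\ell}{v_\ell}\longrightarrow+\infty\qquad\text{as }y\in S^\circ\text{ approaches }\partial S.\tag{1.2}$$

So there is $\varepsilon_0>0$ with $eP_S>0$ at all points of $S$ where $0<P_S\le\varepsilon_0$.

**Lemma 1.3 (Rounding).** *For small $\varepsilon>0$, the set $S_\varepsilon$ is a compact manifold with boundary, and there is a faithful map $R:S\times[0,1]\to S_\varepsilon$. Moreover, $R(\cdot,0)$ is a homeomorphism which, as a map into $S$, is homotopic to the identity.*

**Proof.** We may assume $\partial S\ne\emptyset$. Let $P:=P_S$ and $\varepsilon<\varepsilon_0$, and put

$$\mathcal N:=\{y\in S\mid P\le\varepsilon_0\},\qquad\Sigma:=\{y\in S\mid P=\varepsilon_0\}.$$

No half-orbit of $e$ stays in $\mathcal N$. Otherwise $P$ would be constant on its limit set, which consists of orbits, and this is impossible both in $\partial S$ and in $\mathcal N\setminus\partial S$. Thus $\mathcal N$ is a disjoint union of orbit segments leading from $\partial S$ to $\Sigma$.

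Rescale $e$ so that $eP=1$ near $\Sigma$. Let $T(y)$ and $\theta(y)$ be the time and the point at which the orbit of $y\in\mathcal N$ reaches $\Sigma$. Both are smooth up to $\partial S$, and $\theta$ is a submersion. The map $(\theta,P)$ identifies $\mathcal N\cap S_\varepsilon$ with $\Sigma\times[\varepsilon,\varepsilon_0]$.

Choose smooth functions with positive derivatives,

$$\kappa:[0,\varepsilon_0]\to[\varepsilon,\varepsilon_0],\qquad\omega:[0,\infty)\to[0,\varepsilon_0-\varepsilon),$$

such that $\kappa(0)=\varepsilon$, $\kappa$ is the identity near $\varepsilon_0$, and $\omega$ is the identity near $0$. The function $W:=\varepsilon_0-\omega(T)$ satisfies $W>\varepsilon$ and $eW>0$ on all of $\mathcal N$. In the coordinates $(\theta,P)$ define

$$R(y,t):=\big(\theta(y),V(y,t)\big),\qquad V(y,t):=(1-t)\,\kappa(P(y))+t\,W(y).$$

Near $\Sigma$ we have $R(y,t)=y$, and we extend $R$ by this formula outside $\mathcal N$. The map $R(\cdot,0)$ is a homeomorphism which moves points along orbits.

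If $y\in\mathcal N\cap S^\circ$, then $V>\varepsilon$ and $eV>0$. So $R(\cdot,t)$ is a local diffeomorphism at $y$, and (1.1) holds.

Now let $y\in\partial S$, and let $\dot\theta$ be tangent to $\Sigma$ at $\theta(y)$. Lift $\dot\theta$ to a vector at $y$, and add the smallest real multiple of $e$ which puts the lift into $C_yS$. The resulting vector $\dot y$ annihilates the differential of some active constraint. Hence $DP(y)\dot y=0$. Also $\partial_tV=W-\varepsilon>0$. There are two cases.

- If $t=0$, then $V=\varepsilon$. The vectors $(\dot y,0)$ and $(0,1)$ are mapped to $(\dot\theta,0)$ and $(0,W-\varepsilon)$. Such vectors generate the tangent half-space of $S_\varepsilon$.
- If $t>0$, then $V>\varepsilon$ and $eV\ge t\,eW>0$. The vectors $(e,0)$ and $(0,-1)$ belong to the cone, and their images generate the whole $P$-axis. Together with the images of the vectors $(\dot y,0)$ they generate the tangent space.

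This proves (1.1). At $t=0$ the map is open because $R(\cdot,0)$ is a homeomorphism. For $t>0$ apply Lemma 1.2(b). $\square$

### Thickening

Let $B=\{\rho\ge0\}$ be a compact manifold with boundary, described by one regular inequality. For $k\ge0$ put

$$B^{(k)}:=\{(y,w)\in B\times\mathbb R^k\mid \rho(y)-|w|^2\ge0\}.\tag{1.3}$$

This is again a compact manifold with boundary, and the projection $B^{(k)}\to B$ is a homotopy equivalence with convex fibres.

*The projection is faithful.* Over $B^\circ$ the constraint is either inactive or has a nonzero $w$-derivative, which gives (1.1) and then openness. Over $\partial B$ we have $w=0$, and the section $y\mapsto(y,0)$ gives both properties.

### Creating corners

Each face of $S$ will be generated by a cube variable. Faces which meet need different variables. The next lemma shows that $\dim S$ variables suffice if a face may change its variable from place to place. The counting resembles that of Ostrand's coloured coverings [12].

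From now on let $S$ have dimension $m$ and $s$ constraints, and put $p:=\min\{m,s\}$.

**Lemma 1.4 (Colouring).** *There are smooth functions $\mu_{\ell j}\ge0$ on $X$ $(\ell\in L,\ 1\le j\le p)$ such that:*

*(i) for each $j$, the supports of $\mu_{1j},\dots,\mu_{sj}$ are pairwise disjoint;*

*(ii) if $\ell$ is active at $y\in S$, then $\mu_{\ell j}(y)>1$ for some $j$.*

**Proof.** Let $F_\ell:=\{y\in S\mid v_\ell(y)=0\}$. It suffices to find compact sets $C_{\ell j}$ with

$$\textstyle\bigcup_jC_{\ell j}=F_\ell,\qquad C_{\ell j}\cap C_{\ell'j}=\emptyset\quad(\ell\ne\ell').$$

If $s\le m$, take $C_{\ell\ell}:=F_\ell$ and let the other sets be empty.

Let $p=m$. After shrinking $X$, every system $v_\ell=0$ $(\ell\in L')$ with $L'\subseteq L$ is regular, i.e. its differentials are independent at its solutions. We construct smooth functions $f_{\ell j}$ by induction on $\ell$, and put

$$C_{\ell j}:=\{y\in F_\ell\mid f_{\ell j}(y)=\max_if_{\ell i}(y)\}.$$

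After step $k$ we require disjointness for $\ell,\ell'\le k$. We also require regularity of every system

$$v_\ell=0\quad(\ell\in L'),\qquad f_{\ell j}=f_{\ell,\min A_\ell}\quad(\ell\in L',\ \ell\le k,\ j\in A_\ell\setminus\{\min A_\ell\}),\tag{1.4}$$

where the $A_\ell\subseteq\{1,\dots,m\}$ are nonempty.

Assume this for $k$, and let $y\in F_{k+1}$. Let $L'$ consist of $k+1$ and of those $\ell\le k$ with $y\in F_\ell$. For the latter put $A_\ell:=\{j\mid y\in C_{\ell j}\}$. Then $y$ solves (1.4), which has $1+\sum|A_\ell|$ equations. Hence $\sum|A_\ell|\le m-1$. Thus $y$ lies outside at least one of the $m$ sets $D_j:=\bigcup_{\ell\le k}C_{\ell j}$.

Choose smooth functions $f_j\ge0$ vanishing exactly on $D_j$. Then $\max_jf_j\ge c>0$ on $F_{k+1}$. Put $f_{k+1,j}:=f_j+c_j$ with constants $c_j\in(0,c)$. Then $C_{k+1,j}\cap D_j=\emptyset$. By Sard's theorem, applied on the solution manifolds of the finitely many systems (1.4), almost every choice of the constants makes all new systems regular. $\square$

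**Lemma 1.5 (Unfolding).** *There are a compact $m$-dimensional manifold with boundary $B$ and a faithful map $F:B\times Q^p\to S$. The map $F(\cdot,0)$ is a surjective homotopy equivalence with contractible fibres. If $S$ is stably parallelizable, so is $B$.*

**Proof.** We use a variant of squared slack variables. Fix a smooth convex function $a$ on $\mathbb R$ with $a=0$ on $(-\infty,0]$, $a'>0$ on $(0,\infty)$ and $a(1)=1$. For small $\delta>0$ put

$$\tau_\ell(y,t):=\delta\sum_{j=1}^pt_j\,a\big(t_j+\mu_{\ell j}(y)-1\big),\qquad\rho(\sigma):=1-\sum_{\ell\in L}a(-\sigma_\ell).$$

Let $\widehat S$ be the set of all $(y,\sigma,t)\in X\times\mathbb R^s\times Q^p$ with

$$v_\ell(y)=a(\sigma_\ell)+\tau_\ell(y,t)\,e^{\sigma_\ell}\quad(\ell\in L),\qquad\rho(\sigma)\ge0.\tag{1.5}$$

These conditions imply $y\in S$ and bound $\sigma$, so $\widehat S$ is compact. Let $\pi(y,\sigma,t):=y$.

The $\sigma_\ell$-derivative of the right-hand side of the $\ell$-th equation is

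$$\lambda_\ell:=a'(\sigma_\ell)+\tau_\ell e^{\sigma_\ell}\ge0.$$

On $\widehat S$ we have the equivalences

$$v_\ell(y)=0\iff\big(\sigma_\ell\le0\text{ and }\tau_\ell=0\big)\iff\lambda_\ell=0.\tag{1.6}$$

From the formula for $\tau_\ell$ we read off

$$D_t\tau_\ell\cdot t\ge\tau_\ell,\qquad\text{and}\qquad D_t\tau_\ell\cdot t=0,\quad D_y\tau_\ell=0\quad\text{if }\tau_\ell=0.\tag{1.7}$$

*Step 1: $\widehat S$ is a product.* Consider a vanishing linear combination of the $(y,\sigma)$-differentials of the equations (1.5) and of $\rho$. Call the coefficients $\beta_\ell$ and $\beta_0$, where $\beta_0=0$ unless $\rho=0$. Its $\sigma_\ell$-component reads $\beta_\ell\lambda_\ell=\beta_0a'(-\sigma_\ell)$. So $\beta_\ell=0$ whenever $\sigma_\ell>0$. The $y$-component becomes

$$\sum_{\sigma_\ell\le0}\beta_\ell\,\big(Dv_\ell-e^{\sigma_\ell}D_y\tau_\ell\big)=0.$$

For the indices in this sum, both $v_\ell(y)$ and $e^{\sigma_\ell}D_y\tau_\ell$ are $O(\delta)$, uniformly on $\widehat S$. By LICQ and compactness, all $\beta_\ell$ vanish if $\delta$ is small. If $\rho=0$, then some $\sigma_\ell$ is negative, and $\beta_0=0$ follows.

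Hence $\widehat S$ is a regular set, and (T1) applies to its projection onto $Q^p$. We obtain $\widehat S\cong B\times Q^p$, where $B$ is the fibre over $t=0$. Let $F$ correspond to $\pi$.

The manifold $B$ is defined in $X\times\mathbb R^s$ by independent equations and one inequality, so it inherits stable parallelizability. The fibres of $B\to S$ are convex sets of vectors $\sigma$. They contain the continuous section $\sigma_\ell=(a|_{[0,\infty)})^{-1}(v_\ell(y))$, onto which $B$ deforms along straight lines.

*Step 2: $\pi$ satisfies (1.1).* Fix $(y,\sigma,t)\in\widehat S$, and let $J$ be the set of indices active at $y$. For $\ell\in J$ choose $j(\ell)$ with $\mu_{\ell,j(\ell)}(y)>1$. Since $\tau_\ell=0$, we get

$$t_{j(\ell)}=0,\qquad\partial\tau_\ell/\partial t_{j(\ell)}>0.$$

By Lemma 1.4(i), the indices $j(\ell)$ are distinct, and near $y$ no function $\tau_{\ell'}$ with $\ell'\ne\ell$ depends on $t_{j(\ell)}$.

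Let $\dot y\in C_yS$. With the unit vectors $\mathbf e_j$ of $\mathbb R^p$ and a constant $C>0$, put

$$\dot t:=\sum_{\ell\in J}c_\ell\,\mathbf e_{j(\ell)}-C\,t,\qquad c_\ell:=\frac{Dv_\ell(y)\dot y}{e^{\sigma_\ell}\,\partial\tau_\ell/\partial t_{j(\ell)}}\ge0.$$

Then $\dot t\in C_tQ^p$. We must solve the linearized equations

$$Dv_\ell(y)\dot y=\lambda_\ell\dot\sigma_\ell+e^{\sigma_\ell}\big(D_y\tau_\ell\,\dot y+D_t\tau_\ell\,\dot t\big).$$

For $\ell\in J$ they hold with $\dot\sigma_\ell:=0$, by (1.7). For $\ell\notin J$ they determine $\dot\sigma_\ell$, by (1.6). If $\ell\notin J$ and $\sigma_\ell\le0$, then $\tau_\ell>0$, so (1.7) gives $\dot\sigma_\ell>0$ for large $C$. Therefore

$$D\rho(\sigma)\dot\sigma=\sum_{\sigma_\ell<0}a'(-\sigma_\ell)\dot\sigma_\ell\ge0.$$

Thus $(\dot y,\dot\sigma,\dot t)$ belongs to the tangent cone of $\widehat S$ and is mapped to $\dot y$.

*Step 3: $\pi$ is open.* Keep this notation. Fix a small $\vartheta>0$ and put $\bar t:=(1-\vartheta)t$. For $\ell\in J$ and each $j$, either $\bar t_j=0$ or $\bar t_j+\mu_{\ell j}(y)<1$. Hence $\tau_\ell(y',\bar t)=0$ for all $y'$ near $y$.

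Let such a point $y'\in S$ be given. For $\ell\in J$ keep $\sigma'_\ell:=\sigma_\ell$, and raise the coordinate $j(\ell)$ of $\bar t$ from $0$ until the $\ell$-th equation of (1.5) holds. These changes do not affect one another. They give a point $t'$ which tends to $\bar t$ as $y'\to y$.

For $\ell\notin J$, solve the $\ell$-th equation for $\sigma'_\ell$ near $\sigma_\ell$, which is possible since $\lambda_\ell>0$. If $\sigma_\ell>0$, then $\sigma'_\ell>0$. If $\sigma_\ell\le0$, then $\tau_\ell(y,\bar t)<\tau_\ell(y,t)$, so $\sigma'_\ell>\sigma_\ell$ for $y'$ close to $y$. Hence $\rho(\sigma')\ge\rho(\sigma)$, and $(y',\sigma',t')\in\widehat S$.

Taking first $\vartheta$ small and then $y'$ close to $y$, we see that every neighbourhood of $(y,\sigma,t)$ is mapped onto a neighbourhood of $y$. $\square$

### The ordinary problem

**Theorem 1.6 (Theorem on a model without false Kuhn–Tucker points).** *Let Assumptions A and B hold, and let all components $Y^1,\dots,Y^w$ of $Y(\hat x)$ be contractible. Put*

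$$m:=q-r,\qquad N:=\max\{m+2,7\}+\min\{m,s\}.$$

*Then there are smooth maps $\Phi_\nu:\mathcal U\times Q^N\to\mathbb R^q$ $(1\le\nu\le w)$, depending only on $u$ and $v$, with the following properties. For $g\in C^1$ put $g^0_\nu(x,z):=g(x,\Phi_\nu(x,z))$, and let $x\in\mathcal U$.*

*(a) The sets $\Phi_\nu(x,Q^N)$ are the components of $Y(x)$. Hence*

$$M_{\mathcal{SI}}[h,g]\cap\mathcal U=\{x\in\mathcal U\mid h(x)=0,\ g^0_\nu(x,z)\ge0\ \ (z\in Q^N,\ 1\le\nu\le w)\}.$$

*(b) A point $z$ is a KT point of $g^0_\nu(x,\cdot)$ on $Q^N$ if and only if $y=\Phi_\nu(x,z)$ is a KT point of $g(x,\cdot)$ on $Y(x)$. The same holds for local minimizers.*

*(c) At such a point, with the lower-stage multipliers $\alpha_k,\beta_\ell$ of $y$,*

$$D_xg^0_\nu(x,z)=D_xg(x,y)-\sum_{k\in K}\alpha_kD_xu_k(x,y)-\sum_{\ell\text{ active}}\beta_\ell D_xv_\ell(x,y).$$

**Proof.** Apply Lemma 1.5 to $S=Y^\nu$. The resulting manifold $B$ is contractible. Put $d:=\max\{m+1,6\}$ and $k:=d-m\ge1$.

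The boundary of $B^{(k)}$ is the double of $B^{(k-1)}$. The latter is compact and contractible of dimension at least $5$, so its boundary is nonempty and connected by duality. By van Kampen's theorem, $\partial B^{(k)}$ is simply connected. By (T2), $B^{(k)}$ is diffeomorphic to the $d$-ball.

The rounded cube

$$(Q^d)_\varepsilon=\Big\{z\in Q^d\ \Big|\ \prod_iz_i(1-z_i)\ge\varepsilon\Big\}$$

is a smooth convex body, hence also a $d$-ball. We obtain a chain of faithful maps

$$Q^d\times[0,1]\times Q^p\xrightarrow{\ R\times\mathrm{id}\ }(Q^d)_\varepsilon\times Q^p\cong B^{(k)}\times Q^p\longrightarrow B\times Q^p\xrightarrow{\ F\ }Y^\nu.$$

Its composition $\phi_\nu:Q^N\to Y^\nu$ is faithful and onto.

It remains to move $x$, which is done by the usual lifting of vector fields (cf. [5, 16]). Let $\Gamma:=\{(x,y)\mid x\in\mathcal U,\ y\in Y(x)\}$. By LICQ and a partition of unity, there is a smooth matrix function $H$ near $\Gamma$ with

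$$D_xu+D_yu\,H=0\ \text{ near }\Gamma,\qquad D_xv_\ell+D_yv_\ell\,H=0\ \text{ near }\Gamma\cap\{v_\ell=0\}.$$

Solve

$$y'(\tau)=H\big(\hat x+\tau(x-\hat x),y(\tau)\big)(x-\hat x),\qquad y(0)=y_0\in Y(\hat x).$$

The solution stays in $\Gamma$ and keeps its active indices. By Assumption A it exists on $[0,1]$. So $\Psi(x,y_0):=y(1)$ is smooth, and $\Psi(x,\cdot)$ is a diffeomorphism from $Y(\hat x)$ onto $Y(x)$.

Put $\Phi_\nu(x,z):=\Psi(x,\phi_\nu(z))$. Then (a) is clear, and (b) follows from Lemma 1.2(a). For (c), fix the multipliers and let $\mathcal L:=g-\sum\alpha_ku_k-\sum\beta_\ell v_\ell$. Since $\Psi$ preserves active indices, $g^0_\nu(\cdot,z)=\mathcal L(\cdot,\Phi_\nu(\cdot,z))$ on $\mathcal U$. Differentiate and use $D_y\mathcal L(x,y)=0$. $\square$

**Example 1.7.** Let $Y(x)$ be a disc in $\mathbb R^2$ with smoothly varying centre and positive radius. After an affine substitution it is the unit disc. No square is KT-faithful here, because at a vertex two vectors would have to generate a half-plane or the plane.

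Three variables suffice. Take the familiar map of $[-1,1]^2$ onto the disc,

$$G(z):=\Big(z_1\sqrt{1-z_2^2/2},\ z_2\sqrt{1-z_1^2/2}\Big),\qquad1-|G(z)|^2=(1-z_1^2)(1-z_2^2),$$

and put

$$\phi(z,t):=(1-t)\,G(z)+t\,z/2\qquad(t\in[0,1]).$$

To verify (1.1), assume $z\ge0$ by symmetry. The matrix $DG$ has positive diagonal and nonpositive off-diagonal entries, and its determinant has the sign of $2-|z|^2$.

- For $t>0$, the matrix $D_z\phi$ has a nonnegative inverse with positive diagonal. Also $G_i(z)-z_i/2\ge z_i/5$. So $\xi:=(D_z\phi)^{-1}(G(z)-z/2)$ satisfies $\xi_i>0$ whenever $z_i=1$. Then $(-\xi,-1)$ is a strictly inward vector in $\ker D\phi$, which gives (1.1).
- For $t=0$ and $z\ne(1,1)$, the matrix $DG(z)$ already maps the tangent cone of the square onto that of the disc.
- For $t=0$ and $z=(1,1)$, the two edges give the two tangent directions of the circle, and $t$ gives the inner normal.

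**Remarks.** (a) Suppose that $Y(x)$ and $g(x,\cdot)$ are convex. Then Theorem 1.6 applies with $w=1$, and *every KT point of $g^0_1(x,\cdot)$ on the cube is a global minimizer*. So feasibility of $x$ can still be decided from a single KT point, although $g_1^0(x,\cdot)$ need not be convex.

(b) The price is the higher dimension. An interior index $y$ has a continuum of preimages, so KT points on the cube are in general not isolated.

## 2. Topological conditions, other fixed index sets

We now show that contractibility is necessary, and we replace the cube by other index sets. For simple homotopy theory we refer to [4]. Two further results are needed.

**(T3)** (Chapman [3].) A continuous surjection between compact polyhedra whose fibres are contractible is a simple homotopy equivalence. In particular, this holds for homeomorphisms.

**(T4)** (Mazur [9], Wall [17].) Let $A_1,A_2$ be compact connected stably parallelizable manifolds of dimension $d$, with connected boundaries, such that $\pi_1(\partial A_i)\to\pi_1(A_i)$ is bijective. Let them be simple homotopy equivalent to a finite complex of dimension $k$, where $d\ge2k+6$. Then every simple homotopy equivalence $A_1\to A_2$ is homotopic to a diffeomorphism.

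By a *bundle* $\pi:E\to Y$ we mean a smooth fibre bundle between regular sets whose fibre is a compact manifold with possibly empty boundary. A bundle is locally a product, hence faithful.

**Lemma 2.1.** *Let $Y$ be connected, and let $\Phi:Z\to Y$ be a KT-faithful $C^1$-map between regular sets. Then there are a bundle $\pi:E\to Y$ and a simple homotopy equivalence $\chi:Z\to E$ with $\pi\circ\chi\simeq\Phi$.*

**Proof.** By (1.1), $D\Phi$ is surjective everywhere, $\Phi(Z^\circ)\subseteq Y^\circ$, and strictly inward vectors are mapped to strictly inward vectors. Let $e$ be a strictly inward vector field on $Z$, and put $\psi:=P_Y\circ\Phi$. As in (1.2), there is a small $\delta>0$ with $e\psi>0$ wherever $0<\psi\le2\delta$.

Consider a point of $\partial Z$ with $\psi\ge\delta/2$. By Lemma 1.2(b), there is a continuous vector field near this point which is strictly inward and lies in $\ker D\Phi$. By (1.2), $P_Z$ increases strictly along this field at nearby points of $Z^\circ$. Compactness gives the following: for small $\varepsilon$, the restriction $\Phi|_{\partial Z_\varepsilon}$ is a submersion wherever $\psi\ge\delta/2$.

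On the compact manifold $Z_\varepsilon\subset Z^\circ$ replace $\Phi$ by a smooth $C^1$-close map $\Phi'$ into $Y^\circ$, and put $\psi':=P_Y\circ\Phi'$. Then $e\psi'>0$ where $\psi'\le\delta$. Both $\Phi'$ and $\Phi'|_{\partial Z_\varepsilon}$ are submersions where $\psi'>3\delta/4$. By (T1),

$$Z':=\{z\in Z_\varepsilon\mid\psi'(z)\ge\delta\}\longrightarrow Y_\delta$$

is a bundle.

Following the flow of $e$ gives deformation retractions $Z\to Z_\varepsilon\to Z'$. The entrance times are continuous by transversality, and the fibres of each retraction are points or arcs. By (T3), both are simple homotopy equivalences.

Finally, pull the bundle back along the smooth homeomorphism $Y\to Y_\delta$ of Lemma 1.3. The total space $E$ is a regular set homeomorphic to $Z'$. Since that homeomorphism is homotopic to the identity in $Y$, the resulting map $\chi$ satisfies $\pi\circ\chi\simeq\Phi$. $\square$

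**Theorem 2.2 (Theorem on a necessary condition).** *Let $Y$ be a connected regular set, and let a KT-faithful $C^1$-map $T^b\times Q^N\to Y$ exist. Then some finite covering of $Y$ is homotopy equivalent to a torus $T^{b'}$ with $b'\le b$. If $b=0$, then $Y$ is contractible.*

**Proof.** Lemma 2.1 gives a bundle $E\to Y$ with compact fibre and $E\simeq T^b$. Passing to universal coverings, we obtain a fibre bundle $\widetilde E\to\widetilde Y$. Its total space is contractible, and its fibre $\Lambda$ is a connected manifold.

We use the argument of Borel and Serre [2]. Fix a coefficient field, and let $i_0$ and $j_0$ be the largest degrees in which $\widetilde Y$ and $\Lambda$ have nonzero homology. In the homology spectral sequence of the bundle, the term

$$H_{i_0}(\widetilde Y)\otimes H_{j_0}(\Lambda)\neq0$$

is neither the source nor the target of a nonzero differential. As $\widetilde E$ is contractible, $i_0=j_0=0$. Thus $\widetilde Y$ is acyclic over every field. Being simply connected, it is contractible.

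So $Y$ is aspherical of finite dimension, and therefore $\pi_1(Y)$ is torsion free. The image of $\pi_1(E)=\mathbb Z^b$ has finite index in $\pi_1(Y)$, because the fibre of $E\to Y$ has finitely many components. This image is isomorphic to some $\mathbb Z^{b'}$ with $b'\le b$, and the corresponding covering is homotopy equivalent to $T^{b'}$. If $b=0$, then $\pi_1(Y)$ is finite and torsion free, hence trivial. $\square$

This completes the answer to our question.

**Corollary 2.3.** *Under Assumptions A and B, the following statements are equivalent.*

*(a) Every component of $Y(\hat x)$ is contractible.*

*(b) The set $Y(\hat x)$ is covered by the images of $C^1$-maps from cubes of arbitrary dimensions into $Y(\hat x)$, such that no linear function has a false KT point.*

*(c) There are maps $\Phi_\nu$ with the properties stated in Theorem 1.6.*

**Proof.** Theorem 1.6 gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is clear. In (b), every component receives a map from a cube, and this map is KT-faithful by Lemma 1.2(a). Now apply Theorem 2.2 with $b=0$. $\square$

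Up to additional cube variables, Lemma 2.1 has a converse.

**Theorem 2.4 (Theorem on admissible fixed index sets).** *Let $Z$ and $Y$ be connected regular sets, with $Z$ stably parallelizable. For a continuous map $\varphi:Z\to Y$ the following statements are equivalent.*

*(a) For some $N$ there is a faithful map $\Phi:Z\times Q^N\to Y$ with $\Phi(\cdot,0)\simeq\varphi$.*

*(b) For some $N$ there is a KT-faithful $C^1$-map $\Phi:Z\times Q^N\to Y$ with $\Phi(\cdot,0)\simeq\varphi$.*

*(c) There are a bundle $\pi:E\to Y$ and a simple homotopy equivalence $\chi:Z\to E$ with $\pi\circ\chi\simeq\varphi$.*

**Proof.** Clearly (a) implies (b), and (b) implies (c) by Lemma 2.1.

Assume (c). Choose a vector bundle over $E$ whose sum with the tangent bundle is trivial. Its unit disc bundle $E'$ is a stably parallelizable regular set. The projection $E'\to E$ is faithful, and it is a simple homotopy equivalence by (T3). Since $\pi$ is faithful as well, it suffices to treat the case where $Y$ is stably parallelizable and $\varphi$ is a simple homotopy equivalence.

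Take $B$ and $F$ from Lemma 1.5 for $S=Y$. Put

$$A_1:=(Z\times Q^{k_1})_\varepsilon,\qquad A_2:=B^{(k_2)},$$

where $k_1,k_2\ge3$ are chosen so that both manifolds have the same, sufficiently large, dimension. Both are stably parallelizable.

We check the condition on the boundaries in (T4). The manifold $A_1$ is homeomorphic to $Z\times Q^{k_1}$. The boundary of this product is connected and has fundamental group $\pi_1(Z)$, since $k_1\ge3$. In $\partial A_2$, the submanifold $\{w=0\}$ has codimension $k_2\ge3$, and its complement is diffeomorphic to the product of $B^\circ$ with a $(k_2-1)$-sphere. So $\partial A_2$ is connected and has fundamental group $\pi_1(B)$. In both cases the isomorphism is induced by the inclusion.

By Lemmas 1.3 and 1.5 and by (T3), the maps

$$\iota:Z\to A_1,\quad z\mapsto R((z,0),0),\qquad\text{and}\qquad\varpi:A_2\to B\xrightarrow{F(\cdot,0)}Y$$

are simple homotopy equivalences. By (T4), there is a diffeomorphism $\Theta:A_1\to A_2$ with $\varpi\circ\Theta\circ\iota\simeq\varphi$. The composition

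$$Z\times Q^{k_1}\times[0,1]\times Q^p\xrightarrow{R\times\mathrm{id}}A_1\times Q^p\xrightarrow{\Theta\times\mathrm{id}}A_2\times Q^p\longrightarrow B\times Q^p\xrightarrow{F}Y$$

is faithful and proves (a). $\square$

Under Assumptions A and B, the map $\Psi$ from the proof of Theorem 1.6 turns each faithful map onto a component of $Y(\hat x)$ into a substitution for all $x\in\mathcal U$. Condition (c) is a stable fibering problem in the sense of topology. In two cases it can be decided explicitly.

**Corollary 2.5.** *Let $Y$ be a connected regular set.*

*(a) (Periodic index variables.) A faithful map $T^b\times Q^N\to Y$ exists for some $N$ if and only if a finite covering of $Y$ is homotopy equivalent to a torus of dimension at most $b$.*

*(b) Let $Z$ be a connected stably parallelizable regular set. A homotopy equivalence $\varphi:Z\to Y$ satisfies the conditions of Theorem 2.4 if and only if its Whitehead torsion vanishes.*

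**Proof.** (a) Necessity is Theorem 2.2. Conversely, a finite covering $E\to Y$ is a bundle. Every homotopy equivalence $T^{b'}\to E$ is simple, because the Whitehead group of $\mathbb Z^{b'}$ is trivial [1]. Apply Theorem 2.4, and compose with the projection $T^b\to T^{b'}$.

(b) If $\varphi$ is simple, take $E=Y$. Conversely, if condition (c) holds, then $\pi$ is a homotopy equivalence, so its fibre is contractible. By (T3), $\pi$ is simple, and hence so is $\varphi$. $\square$

**Example 2.6.** We continue Example 1.7. Remove a smaller open disc from the interior of the disc. Then every system of cubes has false KT points for some linear $g$, whereas one periodic variable together with a cube avoids them. If two discs with disjoint closures are removed, no number of periodic variables helps, because all finite coverings have nonabelian fundamental groups. Periodic variables do not help for the 2-sphere or a spherical shell in $\mathbb R^3$ either.

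The homotopy type alone does not decide whether one index set can replace another. The lens spaces $L(7,1)$ and $L(7,2)$ are parallelizable. They are homotopy equivalent, but not simple homotopy equivalent [4, 11]. So no homotopy equivalence between them can be realized by a KT-faithful substitution, however many cube variables are added.

## 3. Concluding remark

For smooth, bounded index sets with LICQ, the false Kuhn–Tucker points of the cube model in [19] have a purely topological cause. They can be removed for all constraints $g$ exactly when the components of the index set are contractible. One cube per component then suffices, and its dimension is at most $2(q-r)+2$ as soon as $q-r\ge5$, regardless of the number of inequalities.

We have not determined the least possible dimension; Example 1.7 shows that it can exceed $q-r$. Our existence proofs use $C^\infty$ data $u,v$, whereas the representation in [19] needs only $C^1$ data. They also rely on (T2) and (T4), and so give no formula for the substitution in general.

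## References

[1] Bass H., Heller A., Swan R. G. The Whitehead group of a polynomial extension. *Publ. Math. IHÉS*, **22**, 1964, 61–79.

[2] Borel A., Serre J.-P. Impossibilité de fibrer un espace euclidien par des fibres compactes. *C. R. Acad. Sci. Paris*, **230**, 1950, 2258–2260.

[3] Chapman T. A. *Lectures on Hilbert Cube Manifolds.* CBMS Regional Conference Series, **28**, Amer. Math. Soc., 1976.

[4] Cohen M. M. *A Course in Simple-Homotopy Theory.* Springer Verlag, 1973.

[5] Ehresmann C. Les connexions infinitésimales dans un espace fibré différentiable. In: *Colloque de Topologie*, Bruxelles, 1950, 29–55.

[6] Gay D., Kirby R. Indefinite Morse 2-functions; broken fibrations and generalizations. *Geom. Topol.*, **19**, 2015, 2465–2534.

[7] Guddat J., Jongen H. Th., Rückmann J.-J. On stability and stationary points in nonlinear optimization. *J. Austral. Math. Soc., Ser. B*, **28**, 1986, 36–56.

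[8] Levin E., Kileel J., Boumal N. The effect of smooth parametrizations on nonconvex optimization landscapes. *Mathem. Programming*, **209**, 2025, 63–111; arXiv:2207.03512.

[9] Mazur B. Differential topology from the point of view of simple homotopy theory. *Publ. Math. IHÉS*, **15**, 1963, 5–93.

[10] Milnor J. *Lectures on the h-Cobordism Theorem.* Princeton University Press, 1965.

[11] Milnor J. Whitehead torsion. *Bull. Amer. Math. Soc.*, **72**, 1966, 358–426.

[12] Ostrand P. A. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, **71**, 1965, 619–622.

[13] Saeki O. Elimination of definite fold. *Kyushu J. Math.*, **60**, 2006, 363–382.

[14] Schwientek J., Seidel T., Küfer K.-H. A transformation-based discretization method for solving general semi-infinite optimization problems. *Math. Methods Oper. Res.*, **93**, 2021, 83–114.

[15] Stein O. *Bi-level Strategies in Semi-infinite Programming.* Kluwer, Boston, 2003.

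[16] Still G. Generalized semi-infinite programming: theory and methods. *European J. Oper. Res.*, **119**, 1999, 301–313.

[17] Wall C. T. C. Classification problems in differential topology IV. Thickenings. *Topology*, **5**, 1966, 73–94.

[18] Walsh J. J. Monotone and open mappings onto ANR's. *Proc. Amer. Math. Soc.*, **60**, 1976, 286–288.

[19] Weber G.-W. Generalized semi-infinite optimization: on some foundations. *Vychislitel'nye Tekhnologii*, **4**, 1999.
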